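\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\varepsilon}

\title{Uncovering the Infection Curve from Viral Load and Mortality Time Series with Unknown Finite-Duration Kinetics and Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Viral loads from routine testing carry information on an epidemic even when the amount of testing is unknown. Current ways of turning them, or death counts, into an infection curve need external calibration. We show that the calibration can be recovered from the surveillance series themselves. In our discrete-time model, viral kinetics and delays to death are time-invariant, last at most $d$ periods and have no parametric form. Testing effort varies freely over time but acts equally on all infection ages. If the fatality ratio is constant, the expected viral load and expected deaths over $8d+3$ periods determine the kinetics, the delay distribution and, up to scale, the infection curve, for almost every curve. Without death data, the mean and variance of the viral load over $3d^2+2d$ periods determine the kinetics and almost every curve, up to scale and one exponential trend. Both results hold under explicit coprimeness and linear independence conditions, which are also necessary. For noisy data we construct a root-$n$ consistent, asymptotically normal estimator of the kinetics and delays. It requires conditionally independent, nondegenerate observation errors, moment conditions on the deaths, and a bounded, persistently random incidence. Two positive tests per period suffice, and the epidemic need not be stationary.
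\end{abstract}

\section{Introduction}

The number of new infections is the quantity that public health authorities most need during an outbreak, and it is never observed. Case counts confound it with the amount of testing, while deaths report it late and blurred. Cycle threshold (Ct) values offer a way around the first problem. The viral load of a positive specimen depends on the age of the infection, so the distribution of loads reflects the ratio of recent to old infections, whatever the number of specimens collected.

Recently, \citet{wu2026} analyzed weekly viral load and Covid-19 deaths in S\~ao Paulo with a mixed-valued quasi-likelihood model, \texttt{MixTSQL}, and found that the first series Granger-causes the second at a lag of six weeks. Their explanation of this finding rests on three objects that are absent from their model: the infection curve, the course of the viral load within a host, and the delay from infection to death. In this paper, we ask whether the two observed series determine these three objects when none of them is known.

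Earlier work supplies at least one of them from outside. Back-calculation recovers incidence from a known delay distribution \citep{brookmeyer1988,goldstein2009}. \citet{hay2021} recover it from Ct values through a parametric kinetics model with informative priors. \citet{lin2022} and \citet{lim2025} regress transmission measures on summaries of the Ct distribution, which needs a reference series for training, and the latter show that the relationship changes with the kinetics and the sampling delays. \citet{woodbridge2023} identify kinetics without infection dates, from repeated measurements on the same individuals. We know of no earlier theorem that identifies both the kinetics and the epidemic from population series.

The closest mathematical results come from signal processing. \citet{xu1995} identify coprime finite filters with a common unknown input, when the outputs of the filters are observed. A mean viral load is only a \emph{ratio} of two outputs, so there is one further unknown in every period. Unknown gains of this kind are studied by \citet{li2015}, for signals in a known subspace or dictionary. Here the gains, the filters and the input are all unknown.

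Our contributions are the following. They concern time-invariant kinetics and delays of bounded duration, and a testing effort that acts equally on all infection ages.
\begin{itemize}
\item For a constant fatality ratio, we characterize when the expected viral load and expected deaths identify the kinetics, the delay distribution and almost every infection curve (Theorem \ref{thm:M}, Proposition \ref{prop:nec}). The record length that we need is about twice the smallest possible.
\item We show that the variance of the viral load can replace the deaths, at the price of a single exponential trend (Theorem \ref{thm:V}). Under the stated conditions, uncalibrated Ct values therefore determine every change in the growth rate of almost every epidemic.
\item We find the exact record lengths for local identification and prove that the reconstruction is stable under small errors (Theorem \ref{thm:stab}). When the errors are not small, each period brings an incidental parameter \citep{neyman1948}. We remove these parameters exactly and obtain root-$n$ inference without a transmission model or stationarity, under Assumptions B1--B4 (Theorem \ref{thm:asy}).
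\end{itemize}

Section \ref{sec:data} describes the data. Section \ref{sec:model} gives the model and the results, and Section \ref{sec:conc} concludes. All proofs are in the Supplementary Material, which follows the main text.

\section{Surveillance data description}\label{sec:data}

Time is divided into periods, for instance weeks. Let $I_t>0$ be the intensity of infections that become detectable in period $t$, and count the age $a$ of an infection from that period. An infection of age $a$ yields a positive specimen in period $t$ with probability $\tau_tp_a$. The testing effort $\tau_t>0$ is arbitrary and unknown. The weight $p_a\ge0$ combines test sensitivity and the tendency to be tested at that age. The load of such a specimen, standardized to $[0,1]$, has mean $v_a$ and second moment $w_a$.

The age of a positive specimen in period $t$ thus has probabilities proportional to $p_aI_{t-a}$, and $\tau_t$ cancels. This is the mechanism used by \citet{hay2021}, but we put no shape restriction on $p_a$, $v_a$ or $w_a$.

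An infection ends in death at age $a$ with probability $\pi f_a$, where $(f_a)$ is a probability distribution. Only the product $\pi I_t$ can be learned, so we measure incidence in units of eventual deaths and set $\pi=1$.

We consider two designs. In \emph{Design M} the mean load and the mortality are recorded, as in \citet{wu2026}. In \emph{Design V} the mean and variance of the load are recorded. Deaths are then not used, and the fatality ratio may change freely.

\section{Uncalibrated viral load models}\label{sec:model}

\subsection{Model specification}

For a polynomial $H(z)=\sum_ah_az^a$ and a sequence $J$, write $(HJ)_t=\sum_ah_aJ_{t-a}$.

\begin{definition}\label{def:model}
Assume that $p_0>0$ and that
\[
P(z)=\sum_ap_az^a,\quad A(z)=\sum_ap_av_az^a,\quad B(z)=\sum_ap_aw_az^a,\quad F(z)=\sum_af_az^a
\]
are polynomials. The \emph{kernel} $\theta$ and the mean vector $\bmu_t=(\mu_{1t},\mu_{2t})$ are given by $\mu_{1t}=(AI)_t/(PI)_t$ and
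\begin{align*}
\text{Design M:}&\quad \theta=(P,A,F),\quad \mu_{2t}=(FI)_t, &&\text{with } P(1)=F(1)=1;\\
\text{Design V:}&\quad \theta=(P,A,B),\quad \mu_{2t}=(BI)_t/(PI)_t, &&\text{with } p_1>0.
\end{align*}
The \emph{order} of a triple of polynomials is the largest of their degrees.
\end{definition}

We write $d_0$ for the true order and $d\ge d_0$ for a known bound. The incidence vector is $I=(I_{1-d},\ldots,I_n)$. An \emph{explanation} is a kernel $\theta'$ of order at most $d$, together with a positive vector $I'$, that gives the same $\bmu_1,\ldots,\bmu_n$ as $(\theta,I)$. Primes always mark alternatives, and $\partial$ denotes differentiation.

\begin{remark}\label{rem:tilt}
In Design V, replacing $\theta(z)$ by $c_1\theta(\lambda z)$ and $I_t$ by $c_2\lambda^tI_t$, with $c_1,c_2,\lambda>0$, leaves the age distribution of the specimens unchanged. No statistic of the loads can detect this \emph{tilt}. We call a triple \emph{normalized} if $p_0=p_1=1$ in Design V, which a tilt always achieves, and if $P(1)=F(1)=1$ in Design M.
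\end{remark}

A triple of real polynomials is called \emph{regular} if it satisfies the next two assumptions.
\begin{itemize}
\item A1. The three polynomials have no common complex zero.
\item A2. In Design M, $P$ and $A$ are linearly independent. In Design V, $P$, $A$ and $B$ are linearly independent.
\end{itemize}

\begin{remark}
Assumption A1 holds for almost every kernel. In Design M, A2 says that the mean load is not the same at all detectable ages. In Design V it says that the points $(v_a,w_a)$ with $p_a>0$ are not collinear. This holds, for example, if the variance does not depend on age and the mean takes three different values.
\end{remark}

Some incidence curves carry too little information. An exactly exponential one, for instance, gives a constant viral load. We call $I$ \emph{generic} if its entries are algebraically independent over the field $\mathbb Q(\theta)$ generated by the coefficients of $\theta$. This field is countable, so Lebesgue-almost every $I$ is generic. A random incidence vector with a density is generic with probability one.

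\subsection{Identification}

\begin{theorem}[Viral load and mortality]\label{thm:M}
In Design M, assume A1--A2, let $I$ be generic and let $n\ge8d+3$. For every explanation $(\theta',I')$ there is a polynomial $G$ such that
\[
\theta'=G\theta,\qquad (GI')_t=I_t,\quad 1-d_0\le t\le n.
\]
In particular, $(\theta,I)$ is the unique explanation of smallest order.
\end{theorem}

\begin{theorem}[Viral load alone]\label{thm:V}
In Design V, assume A1--A2, let $I$ be generic and let $n\ge3d^2+2d$. For every explanation $(\theta',I')$ there are a polynomial $G$ and constants $c,\lambda>0$ such that
\[
\theta'(z)=G(z)\theta(\lambda z),\qquad (GI')_t=c\lambda^tI_t,\quad 1-d_0\le t\le n.
\]
In particular, the explanations of smallest order are the tilts of $(\theta,I)$.
\end{theorem}

Uniqueness refers to the entries $t\ge1-d_0$, since the others do not affect the data. In Theorem \ref{thm:V}, the growth rates $\log(I_t/I_{t-1})$ are determined up to one common additive constant. The choice of the smallest order is not needed for the prevalence $PI$: every explanation has $(P'I')_t=(PI)_t$ in Design M and $(P'I')_t=c\lambda^t(PI)_t$ in Design V. A record of 112 weeks, as in \citet{wu2026}, meets the length requirement for $d\le13$ in Design M and for $d\le5$ in Design V.

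Neither assumption can be dropped, and a second series is needed.

\begin{proposition}\label{prop:nec}
Let $n\ge3$ and $d=d_0$, with $d_0\ge1$ in Design M and $d_0\ge2$ in Design V. If A1 or A2 fails, the conclusion of the corresponding theorem fails for every positive $I$. Moreover, if $\deg P\ge2$, the series $\mu_{1t}$ alone never determines $I$ up to a factor $c\lambda^t$, even when $P$ and $A$ are known.
\end{proposition}

For the next result let $d=d_0$, and let $\mathcal M$ map a normalized kernel and a positive incidence vector to $(\bmu_1,\ldots,\bmu_n)$. In Design V we also hold $I_1$ fixed, to remove the scale. Put $n_0=4d+1$ in Design M and $n_0=4d$ in Design V.

\begin{theorem}\label{thm:stab}
Assume A1--A2, and let $\theta$ be normalized and $I$ generic.
\begin{enumerate}
\item[(i)] If $n\ge n_0$, the differential of $\mathcal M$ at $(\theta,I)$ is injective. If $n<n_0$, almost every pair in the domain of $\mathcal M$ shares its image with a continuum of other pairs.
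\item[(ii)] Let $n$ satisfy the bound of Theorem \ref{thm:M} or \ref{thm:V}, and let $\mathcal K$ be a compact subset of the domain that contains $(\theta,I)$. There is a constant $C=C(\theta,I,\mathcal K)$ such that, for every data vector $\mathbf Y$, each minimizer $(\widetilde\theta,\widetilde I)$ of $\|\mathbf Y-\mathcal M(\cdot)\|$ over $\mathcal K$ satisfies
\[
\|(\widetilde\theta,\widetilde I)-(\theta,I)\|\le C\,\|\mathbf Y-\mathcal M(\theta,I)\|.
\]
\end{enumerate}
\end{theorem}

\subsection{Statistical guarantees and asymptotics}

We now let $n$ grow while the errors stay of fixed size. The first step is to eliminate $I$, as is customary in structural identifiability analysis \citep{ljung1994}. Let $\theta$ be any real triple, of order $j$.

In Design M, take loads $m=(m_0,\ldots,m_j)$ and deaths $D=(D_0,\ldots,D_j)$. Let $M_\theta(m)$ be the $(2j+2)\times(2j+1)$ matrix of the map
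\[
(J_{-j},\ldots,J_j)\longmapsto\Big(\big((AJ)_t-m_t(PJ)_t\big)_{t=0}^j,\ \big((FJ)_t\big)_{t=0}^j\Big).
\]
Append the column $(0,D)$ and put
\begin{equation}\label{eq:RM}
R_\theta(m,D)=\det\big[M_\theta(m)\,\big|\,(0,D)\big]=\sum_{i=0}^jc_{\theta,i}(m)D_i .
\end{equation}
In Design V, take $y_1,\ldots,y_j\in\mathbb C^3$. Let $N_\theta(y)$ be the $3j\times3j$ matrix of the map
\[
(J_{1-j},\ldots,J_j;s_1,\ldots,s_j)\longmapsto\big((\theta J)_t-s_ty_t\big)_{t=1}^j ,
\]
and put
\begin{equation}\label{eq:RV}
R_\theta(y_1,\ldots,y_j)=\det N_\theta(y).
\end{equation}
A pair of moments $\bmu_t$ is entered in (\ref{eq:RV}) as $y_t=(1,\mu_{1t},\mu_{2t})$.

The subscript $[t]$ denotes the window of the required length that starts in period $t$. For the true kernel, the incidence supplies a linear dependence among the columns, so $R_\theta(\bmu_{[t]})=0$ whatever the epidemic. The next proposition shows that this relation loses no information on the kernel. Here $\equiv$ means equality of rational functions of $I$.

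\begin{proposition}\label{prop:rigid}
Let $\bmu_t$ be generated by a normalized regular kernel $\theta$ of order $d_0$.
\begin{enumerate}
\item[(a)] Let $\theta'$ be regular, with $R_{\theta'}(\bmu_{[t]})\equiv0$. If $\theta'$ is normalized, then $\theta'=\theta$. In Design V, without normalization, $\theta'(z)=c\,\theta(\lambda z)$ for nonzero reals $c,\lambda$.
\item[(b)] Let $\gamma_t$ be the gradient of $R_\theta(\bmu_{[t]})$ in the $3d_0+1$ free coefficients of $\theta$, with $\bmu_{[t]}$ held fixed. If $a$ is a constant real vector and $a^\top\gamma_t\equiv0$, then $a=0$.
\item[(c)] Evaluated at the true means, and over the field of rational functions of $I$, the matrix $M_\theta$ is injective and $N_\theta$ has corank one. In Design M, for every normalized regular $\theta'$, some coefficient $c_{\theta',i}(\mu_{1[t]})$ is not identically zero.
\end{enumerate}
\end{proposition}

The load moments of a given period occupy a single row of (\ref{eq:RM}) and a single column of (\ref{eq:RV}). Hence $R_\theta$ is affine in the moments of each period, and independent errors do not bias it.

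To use this, split the positive specimens of each period into two groups $h=1,2$, and let $Y^{(h)}_{1t}$ be the mean load of group $h$. In Design V let $Y^{(h)}_{2t}$ be its mean squared load. In Design M let $Y^{(1)}_{2t}=Y^{(2)}_{2t}=Y_{2t}$ be the death count. Write $\mathbf Y^{(h)}_t=(Y^{(h)}_{1t},Y^{(h)}_{2t})$. Its \emph{load part} $Z_t^{(h)}$ is the first coordinate in Design M and the whole vector in Design V. From now on $\theta_0$ is the true kernel, normalized. The constants $c,C,\eta$ below are positive.
\begin{itemize}
\item B1. $c\le I_t\le C$, and the conditional law of $I_t$ given $(I_s)_{s<t}$ has a density bounded by $C$.
\item B2. Given a $\sigma$-algebra $\mathcal G$ for which all the $I_t$ are measurable, all the $Z_t^{(h)}$ and, in Design M, all the $Y_{2t}$ are mutually independent. Moreover, $E(\mathbf Y_t^{(h)}|\mathcal G)=\bmu_t$.
\item B3. In Design M, $\mathrm{Var}(Y_{2t}|\mathcal G)=\phi\mu_{2t}$ with $\phi$ unknown, and $E(Y_{2t}^{4+\eta}|\mathcal G)\le C$.
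\item B4. $\Theta=\bigcup_{j\le d}\Theta_j$, where $\Theta_j$ is a compact set of normalized regular triples of order $j$, and $\theta_0$ is an interior point of $\Theta_{d_0}$.
\end{itemize}

\begin{remark}
Assumption B1 refers to the actual incidence, before any tilt. It allows any sequence of waves that is bounded above and below, multiplied by independent uniform shocks. The triples in $\Theta$ may have negative coefficients, so B4 allows some of the true $f_a$ to vanish.
\end{remark}

For $1\le t\le N=n-d$, define
\[
U_t(\theta)=R_\theta\big(\mathbf Y^{(1)}_{[t]}\big)R_\theta\big(\mathbf Y^{(2)}_{[t]}\big),\qquad
V_t(\theta)=\sum_ic_{\theta,i}\big(Y^{(1)}_{1[t]}\big)\,c_{\theta,i}\big(Y^{(2)}_{1[t]}\big)\,Y_{2,t+i}.
\]
In Design V take instead $V_t=1$ and $\phi=0$. With bars denoting averages over $t$, the estimators are
\[
\widehat\theta=\arg\min_{\theta\in\Theta}Q_n(\theta),\qquad \widehat\phi=Q_n(\widehat\theta),\qquad\text{where } Q_n=\bar U/\bar V .
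\]
They may be defined arbitrarily if $\bar V$ is not positive on $\Theta$, which almost surely happens only finitely often. For standard errors put $\widehat W_t=U_t-\widehat\phi V_t$, and evaluate at $\widehat\theta$
\[
\widehat\xi_t=\frac{\nabla\widehat W_t}{\bar V}-\frac{\widehat W_t\nabla\bar V}{\bar V^2},\qquad
\widehat\Omega=\frac1N\sum_{|t-s|\le d}\widehat\xi_t\widehat\xi_s^\top,\qquad
\widehat\Sigma=(\nabla^2Q_n)^{-1}\,\widehat\Omega\,(\nabla^2Q_n)^{-1}.
\]

\begin{theorem}\label{thm:asy}
Assume A1--A2 and B1--B4, in either design.
\begin{enumerate}
\item[(i)] Almost surely, $\widehat\theta$ has order $d_0$ for all large $n$, and $\widehat\theta\to\theta_0$. Both $\widehat\theta-\theta_0$ and $\widehat\phi-\phi$ are $O_p(n^{-1/2})$.
\item[(ii)] If the eigenvalues of $\mathrm{Var}(Z_t^{(1)}|\mathcal G)$ are at least $c$ for all $t$, then, in the free coefficients,
\[
\sqrt n\,\widehat\Sigma^{-1/2}(\widehat\theta-\theta_0)\stackrel{d}{\longrightarrow}N(\mathbf 0,\mathrm{Id}).
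\]
\end{enumerate}
\end{theorem}

\begin{remark}
Removing the bias of a squared implicit equation is the idea of adjusted least squares \citep{kukush2004}, and the ratio form recalls \citet{anderson1949}. In Design M, suppose that only one load $Y_{1t}$ is kept per period, with the variance $\phi_1\mu_{1t}(1-\mu_{1t})$ used in \texttt{MixTSQL} and a known $\phi_1<1$. Replace each product $Y^{(1)}_{1t}Y^{(2)}_{1t}$ in $U$ and $V$ by $(Y_{1t}^2-\phi_1Y_{1t})/(1-\phi_1)$, and each single factor by $Y_{1t}$. The conditional means are unchanged, so part (i) holds with the same proof.
\end{remark}

\subsection{Viral load as a leading indicator}

The simplest regular kernel has $P=p_0+p_1z$, $A=p_0$ and $F=z^\ell$, with $p_1>0$. In that case
\[
\log\mu_{2t}=\log(p_1/p_0)+\log\mu_{2,t-1}+\operatorname{logit}\mu_{1,t-\ell}.
\]
This has the form of the mortality equation of \citet{wu2026}, with means in place of observations. The relation $R_\theta=0$ is its counterpart for general kinetics and delays, and the lead of viral load over mortality carries over.

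\begin{corollary}\label{cor:lead}
Under the conditions of Theorem \ref{thm:M}, let $\ell=\min\{a:f_a>0\}\ge1$. All explanations of $\bmu_1,\ldots,\bmu_n$ give the same values of $\mu_{2,n+1},\ldots,\mu_{2,n+\ell}$. In contrast, $\mu_{21},\ldots,\mu_{2n}$ alone do not determine $\mu_{2,n+1}$, even when $F$ is known.
\end{corollary}

\section{Concluding remarks}\label{sec:conc}

Within the model of Definition \ref{def:model}, and under A1--A2, the viral load and mortality series contain their own calibration. They determine the kinetics, the whole delay distribution and almost every infection curve. Two moments of the viral load determine the kinetics and the curve up to a tilt, which no load data can resolve.

These results have limits. A new variant, or a change in who is tested, changes the kernel, so the theorems apply to stretches over which it is constant. Assumption B2 excludes feedback from observation errors to later transmission. We give no bound on the constant in Theorem \ref{thm:stab}, which should be expected to be large for nearly exponential epidemics or nearly common zeros. We make no efficiency claim and report no numerical study. Finite-sample accuracy, slowly varying kernels, and a record length linear in $d$ for Theorem \ref{thm:V} are natural topics for further work.

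\appendix
\section*{Supplementary Material}

\section{Auxiliary results}

We use three elementary facts.
\begin{itemize}
\item If $J_t=z^{-t}$, then $(HJ)_t=H(z)z^{-t}$. Rational identities in $I$ may be evaluated at complex sequences such as these.
\item (Sylvester) If the larger of the degrees of $H_1,H_2$ is $j$ and their greatest common divisor has degree $e$, then the map $J\mapsto((H_1J)_t,(H_2J)_t)_{t=1}^j$ on $\mathbb C^{2j}$ has a null space of dimension $e$.
\item (B\'ezout) If $\theta$ satisfies A1, $G$ is rational and $G\theta$ is a triple of polynomials, then $G$ is a polynomial.
\end{itemize}

\begin{lemma}\label{lem:dim}
Let $x\in\mathbb R^q$ be a common zero of $r$ polynomials over a field $K\subset\mathbb R$. Suppose that their homogeneous parts of highest degree are distinct index shifts of one nonzero form of degree $\kappa\ge1$. Then the transcendence degree of $K(x)$ over $K$ is at most $q-r/\kappa$.
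\end{lemma}

\begin{proof}
The transcendence degree is at most the dimension of the ideal generated by the polynomials. An ideal has the same dimension as its ideal of leading terms in the graded lexicographic order \citep[Chapter 9]{cox2015}. The latter contains $r$ distinct shifts of a monomial of degree $\kappa$, and each variable occurs in at most $\kappa$ of them. A coordinate subspace on which they all vanish therefore has codimension at least $r/\kappa$.
\end{proof}

\begin{lemma}\label{lem:exc}
Assume B1, and let $\mathcal P$ be a finite-dimensional normed space of real polynomials in $L$ variables. There is $\kappa>0$ such that, almost surely, for all large $N$ and all $g\in\mathcal P$,
\[
N^{-1}\sum_{t=1}^Ng(I_{t+1},\ldots,I_{t+L})^2\ge\kappa\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Given $(I_s)_{s\le t}$, the block has a density at most $C^L$ on $[c,C]^L$. A nonzero polynomial vanishes on a null set, and the unit sphere of $\mathcal P$ is compact. So there is $\eps>0$ such that $\{|g|\le\eps\}\cap[c,C]^L$ has volume at most $1/(2C^L)$ whenever $\|g\|=1$. The conditional mean of $g^2$ is then at least $\eps^2/2$. Apply the strong law for bounded martingale differences, along each residue class modulo $L$, to the pairwise products of a basis of $\mathcal P$.
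\end{proof}

\section{Proof of Proposition \ref{prop:rigid} in Design M}

Let $\theta'$ be normalized and regular, of order $j$, and take all loads in the window equal to a number $m$. For all but finitely many $m$, the polynomials $A'-mP'$ and $F'$ are coprime and one of them has degree $j$. Indeed, by A1 each zero of $F'$ excludes at most one $m$, and so does the degree condition.

For such $m$, the matrix $M_{\theta'}(m)$ is injective by Sylvester's fact, so its range is a hyperplane. The nonzero functional $(u,D)\mapsto((A'-mP')D)_j-(F'u)_j$ vanishes on that range. Hence
\begin{equation}\label{eq:func}
\det\big[M_{\theta'}(m)\,\big|\,(u,D)\big]=\rho\,\big\{((A'-mP')D)_j-(F'u)_j\big\},
\end{equation}
where $\rho=\rho(\theta',m)$ is nonzero and locally smooth.

Take $I_t=z^{-t}$. The load is then constant in $t$ and equals $m=A(z)/P(z)$. By A2 this is a nonconstant function of $z$, so (\ref{eq:func}) applies for all but finitely many $z$. Since $A'-mP'\ne0$, both claims of (c) for this design follow. Also,
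\begin{equation}\label{eq:zero}
R_{\theta'}(\bmu_{[0]})=\rho\,F(z)\,(A'-mP')(z)\,z^{-j}.
\end{equation}

Suppose now that $A'/P'=A/P$, and put $h=P'F/(PF')$. Take $I_t=z^{-t}+\eps x^{-t}$, so that
\[
\mu_{1t}=m+\eps\,\frac{(A-mP)(x)}{P(z)}\Big(\frac zx\Big)^t+O(\eps^2),\qquad \mu_{2t}=F(z)z^{-t}+\eps F(x)x^{-t}.
\]
In (\ref{eq:RM}), subtract from the last column the image under $M_{\theta'}(\mu_{1[0]})$ of $J_t=z^{-t}F(z)/F'(z)$. That column becomes
\[
\eps\big((A-mP)(x)h(z)x^{-t},\ F(x)x^{-t}\big)+O(\eps^2).
\]
By (\ref{eq:func}) and the identity $(A'-mP')F=(A-mP)F'h$,
\begin{equation}\label{eq:first}
R_{\theta'}(\bmu_{[0]})=\eps\rho\,x^{-j}(A-mP)(x)\,F'(x)\,\{h(x)-h(z)\}+O(\eps^2).
\end{equation}

(a) If $R_{\theta'}(\bmu_{[0]})\equiv0$, then (\ref{eq:zero}) gives $A'/P'=A/P$, and (\ref{eq:first}) shows that $h$ is constant. As $h(1)=1$, we get $\theta'=(F'/F)\theta$. By B\'ezout's fact, $F'/F$ and its inverse are polynomials. So $F'/F$ is constant, and it equals $1$ at $z=1$.

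(b) Let $\dot\theta=(\dot P,\dot A,\dot F)$ be the direction given by $a$. It has order at most $d_0$, and $\dot P(1)=\dot F(1)=0$. For small $\delta$, the triple $\theta'=\theta+\delta\dot\theta$ is regular of order $d_0$. Differentiating (\ref{eq:zero}) at $\delta=0$ gives $\dot AP=A\dot P$. Thus $A'/P'=A/P$ exactly, and (\ref{eq:first}) holds for all small $\delta$.

Its derivative at $\delta=0$ shows that $\dot P/P-\dot F/F$ is constant, and the constant is zero by evaluation at $1$. Therefore $\dot\theta=G\theta$ with $G=\dot P/P$. By B\'ezout's fact and a comparison of degrees, $G$ is constant, and $G(1)=0$. \qed

\section{Proof of Proposition \ref{prop:rigid} in Design V}

View $\theta$ and a regular $\theta'$ of order $j$ as polynomial maps into $\mathbb C^3\setminus\{0\}$. Dot and cross products are taken complex bilinear. Since $R_{\theta'}$ is linear in each $y_t$, we may rescale each $y_t$ freely.

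\medskip\noindent\emph{Step 1: exponential epidemics.}
By A2, the maps $[\theta]$ and $[\theta']$ into the projective plane are nonconstant, so they have finite fibres. Hence, for all but finitely many $z$, the vector polynomial $x\mapsto\theta(z)\times\theta'(x)$ has degree $j$, does not vanish at $0$, and has only simple zeros. For the last claim, note that a multiple zero is one of the finitely many zeros of $\theta'\times\partial\theta'$.

The zeros are algebraic functions of $z$. So on some disc $\mathcal D\not\ni0$ we can write
\begin{equation}\label{eq:fact}
\theta(z)\times\theta'(x)=b_z(x)\prod_{i=1}^e\{x-\psi_i(z)\},
\end{equation}
where $e\ge0$, the $\psi_i$ are holomorphic with distinct nonzero values, and $b_z$ is a vector polynomial of degree $j-e$ without zeros. Write $\theta'(\psi_i)=\sigma_i\theta(z)$, where $\sigma_i\ne0$. The matrix $N^0=N_{\theta'}(\theta(z),\ldots,\theta(z))$ has two properties.
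\begin{itemize}
\item[(N)] Its null space has the basis $\mathbf n_i=(\psi_i^{-t};\sigma_i\psi_i^{-t})$, $i=1,\ldots,e$.
\item[(R)] If a sequence $\sum_iq_ix_i^{-t}$ with $q_i\in\mathbb C^3$ and at most $e$ distinct nonzero $x_i$ lies in its range, then $b_z(x_i)\cdot q_i=0$ for each $i$.
\end{itemize}
For (N), eliminate $s$ by passing to the quotient of $\mathbb C^3$ by $\theta(z)$, and use Sylvester's fact. For (R), observe that $b_z(x)\cdot\theta'(x)=0$ and $b_z(x)\cdot\theta(z)=0$ for all $x$. So the filter $b_z$, applied with the dot product, annihilates every element of the range at the $e$ consecutive times $t=j-e+1,\ldots,j$. This gives $\sum_i\{b_z(x_i)\cdot q_i\}x_i^{-t}=0$ at these times, which is a Vandermonde system.

\medskip\noindent\emph{Step 2: collinearity forces a tilt.}
Put
\[
\Delta_i(z,\zeta)=\det\big[\theta(z),\ \theta'(\zeta\psi_i(z)),\ \theta(\zeta z)\big].
\]
We claim that if $\Delta_i$ vanishes identically, then $\psi_i(z)=z/\lambda$ and $\theta'(z)=c\,\theta(\lambda z)$ for nonzero constants $c,\lambda$.

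The function $\psi_i$ is nonconstant, and by A2 the Wronskian $\det[\theta,\partial\theta,\partial^2\theta]$ is not identically zero. The quotient of $\det[\theta(z_1),\theta(z_2),\theta(z_3)]$ by $\prod_{k<l}(z_l-z_k)$ is a polynomial that equals half the Wronskian on the diagonal. We can therefore choose a subdisc on which $\psi_i$ is injective and any three distinct points have linearly independent images under $\theta$.

For $z$ in this subdisc and $\zeta\ne1$ close to $1$, let $z_*=\psi_i^{-1}(\zeta\psi_i(z))$. The equation $\Delta_i=0$ says that $\theta(z)$, $\theta(z_*)$ and $\theta(\zeta z)$ are dependent. Both $z_*$ and $\zeta z$ differ from $z$, so $z_*=\zeta z$. Thus $\psi_i(\zeta z)=\zeta\psi_i(z)$, and $\psi_i(z)=z/\lambda$ for some $\lambda$. Then $\theta'(z)$ is a rational multiple of $\theta(\lambda z)$. The factor is constant by B\'ezout's fact, applied in both directions. This proves the claim.

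\medskip\noindent\emph{Step 3: proof of (a).}
For $\zeta\ne0$ take $I^\eps_t=z^{-t}(1+\eps\zeta^{-t})$. Then $(\theta I^\eps)_t=z^{-t}y_t^\eps$, where $y_t^\eps=\theta(z)+\eps\zeta^{-t}\theta(\zeta z)$. The matrix $N^\eps=N_{\theta'}(y^\eps)$ acts as
\begin{equation}\label{eq:pencil}
N^\eps(J;s)=N^0(J;s)-\eps\big(s_t\zeta^{-t}\theta(\zeta z)\big)_t .
\end{equation}
By hypothesis $\det N^\eps=0$ for all $\eps$. So $e\ge1$, and there is a polynomial null vector $u_0+\eps u_1+\cdots$ with $u_0\neq0$. By (N), $u_0=\sum_ic_i\mathbf n_i$. The terms of order $\eps$ give
\[
N^0u_1=\sum_ic_i\sigma_i\,\theta(\zeta z)\,(\zeta\psi_i)^{-t}.
\]
By (R) and (\ref{eq:fact}), $c_i\Delta_i(z,\zeta)=0$ for each $i$. Hence $\prod_i\Delta_i$ vanishes identically, and so does one of its holomorphic factors. Step 2 gives $\theta'(z)=c\,\theta(\lambda z)$. Since $p_0=p_1=1$, we have $c=p_0'$ and $c\lambda=p_1'$. Both constants are therefore real, and they equal $1$ if $\theta'$ is normalized.

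\medskip\noindent\emph{Step 4: proof of (c).}
From now on $\theta'=\theta$, and we number the zeros so that $\psi_1(z)=z$ and $\sigma_1=1$. For $i\ge2$ the function $\Delta_i$ is not identically zero. Otherwise Step 2 and the normalization would give $\lambda=1$ and $\psi_i=\psi_1$. Fix $(z,\zeta)$ in the dense open set where $\zeta\neq0$ and $\Delta_i\ne0$ for all $i\ge2$. In particular, $\zeta\psi_i\ne z$ for $i\ge2$.

Choose a linear functional $\chi$ with $\chi(\mathbf n_1)=1$ and $\chi(\mathbf n_i)=0$ for $i\ge2$. We work over the field of formal Laurent series in $\eps$, and claim that
\begin{equation}\label{eq:nopole}
\chi(u)=0\ \text{ and }\ N^\eps u=qz^{-t}+O(\eps),\ q\in\mathbb C^3,\quad\text{imply that $u$ has no pole.}
\end{equation}
Suppose that $u$ has leading term $u_{-k}\eps^{-k}$ with $k\ge1$. Then $N^0u_{-k}=0$, so $u_{-k}=\sum_{i\ge2}c_i\mathbf n_i$. The next order gives
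\[
N^0u_{1-k}=\sum_{i\ge2}c_i\sigma_i\,\theta(\zeta z)(\zeta\psi_i)^{-t}+\mathbf 1_{\{k=1\}}\,qz^{-t}.
\]
There are at most $e$ distinct exponentials here. By (R), $c_i\Delta_i=0$ for all $i\ge2$, so $u_{-k}=0$. This contradiction proves (\ref{eq:nopole}).

The vector $\mathbf v=(I^\eps;z^{-t})$ satisfies $N^\eps\mathbf v=0$ and $\chi(\mathbf v)=1+O(\eps)$. A second, independent null vector could be chosen with $\chi=0$ and then multiplied by a negative power of $\eps$, contrary to (\ref{eq:nopole}). So $N^\eps$ has corank one. A minor that is nonzero along $I^\eps$ is a nonzero function of $I$, and (c) follows.

\medskip\noindent\emph{Step 5: proof of (b).}
Let $\dot\theta$ be the direction given by $a$. It has order at most $d_0$, and $\dot p_0=\dot p_1=0$. The adjugate of $N^\eps$ is $\mathbf v\nu^\top$, where $\nu$ spans the left null space. By Jacobi's formula, the derivative of the determinant in the direction $\dot\theta$ is $\nu^\top(\dot\theta I^\eps)$. This vanishes by hypothesis, so $\dot\theta I^\eps$ lies in the range of $N^\eps$. With $x=\zeta z$, there is thus a Laurent series $u$ such that
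\[
N^\eps u=\dot\theta(z)z^{-t}+\eps\,\dot\theta(x)x^{-t}.
\]
After subtracting a multiple of $\mathbf v$, we may assume that $\chi(u)=0$. Then $u=u_0+\eps u_1+\cdots$ by (\ref{eq:nopole}).

At order zero, (R) gives $b_z(z)\cdot\dot\theta(z)=0$. By (\ref{eq:fact}), the nonzero vector $b_z(z)$ is proportional to $\theta(z)\times\partial\theta(z)$. As this holds on an open set of $z$, there are rational functions $\alpha,\beta$ with
\begin{equation}\label{eq:tangent}
\dot\theta(z)=\alpha(z)\theta(z)+\beta(z)\,z\,\partial\theta(z).
\end{equation}
We may assume that $z$ and $x$ are not poles of $\alpha$ or $\beta$. The filter $\theta$ maps the sequence $tz^{-t}$ to $\{t\theta(z)-z\partial\theta(z)\}z^{-t}$. Hence, by (N),
\[
u_0=\big(-\beta(z)tz^{-t};\ -\{\alpha(z)+\beta(z)t\}z^{-t}\big)+\sum_ic_i\mathbf n_i
\]
for some $c_i$. Let $s^0$ be the second block of $u_0$. At order one, (\ref{eq:pencil}) gives $N^0u_1=\dot\theta(x)x^{-t}+s_t^0\zeta^{-t}\theta(x)$. Adding $N^0(\beta(z)tx^{-t};0)$ cancels the term in $tx^{-t}$. So the range of $N^0$ contains
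\[
\big[\dot\theta(x)-\beta(z)\,x\,\partial\theta(x)+\{c_1-\alpha(z)\}\theta(x)\big]x^{-t}+\sum_{i\ge2}c_i\sigma_i\,\theta(x)(\zeta\psi_i)^{-t}.
\]
Apply (R) to the exponential $x^{-t}$, and use (\ref{eq:fact}) and (\ref{eq:tangent}) at $x$. The result is
\[
\{\beta(x)-\beta(z)\}\det\big[\theta(z),\theta(x),\partial\theta(x)\big]=0
\]
on an open set of pairs $(z,x)$. By A2 the determinant is not identically zero, so $\beta$ is constant. Then $\alpha\theta$ is a polynomial triple of order at most $d_0$, and $\alpha$ is constant by B\'ezout's fact. Finally, $0=\dot p_0=\alpha$ and $0=\dot p_1=\alpha+\beta$, so $\dot\theta=0$. \qed

\section{Proofs of the identification results}

Put $K_0=\mathbb Q(\theta)$. A nonzero rational function over $K_0$ does not vanish at a generic $I$. In particular, the ranks in Proposition \ref{prop:rigid}(c) hold at a generic $I$, on every window. We pass from identities to a finite record by counting dimensions, in the spirit of \citet{sontag2002}.

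\begin{proof}[Proof of Theorem \ref{thm:M}]
Write $F=HF_1$ and $F'=HF_1'$ over $K_0(\theta')$, with $F_1,F_1'$ coprime, and let $\delta$ be the larger of their degrees. The pair $(I,I')$ belongs to the space $S$ of pairs with $(FI)_t=(F'I')_t$ for $1\le t\le n$. This space has dimension $n+2d$.

The map $X\mapsto(F_1'X,F_1X)$ sends $\mathbb R^{n+d+\delta}$ into $S$, and it is injective by Sylvester's fact. Complete its image by $d-\delta$ vectors $e_i$ defined over $K_0(\theta')$, and write
\[
(I,I')=(F_1'X,F_1X)+\sum_i\xi_ie_i .
\]
Equality of the loads gives $(AI)_t(P'I')_t=(A'I')_t(PI)_t$ for $1\le t\le n$. These are polynomial equations in $X$ over $K_0(\theta',\xi)$, with quadratic parts
\[
q_t(X)=(AF_1'X)_t\,(P'F_1X)_t-(A'F_1X)_t\,(PF_1'X)_t .
\]
Suppose that this form is nonzero. The kernel $\theta'$ has $3d+1$ free coefficients, and the $n+d$ entries of $I$ are algebraically independent over $K_0$. Lemma \ref{lem:dim} gives
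\[
n+d\le(3d+1)+(d-\delta)+(n+d+\delta-n/2).
\]
This means $n\le8d+2$, which is excluded. So $q_t$ is the zero form.

By A2, the nonzero linear form $(PF_1'X)_t$ does not divide $(AF_1'X)_t$. Unique factorization gives $P'F_1=cPF_1'$ and $A'F_1=cAF_1'$, and $c=1$ by evaluation at $z=1$. Thus $\theta'=G\theta$ with $G=F'/F$. By B\'ezout's fact, $G$ is a polynomial, of degree at most $d-d_0$. Finally, $GI'-I$ lies in the null space of $M_\theta$ on every window, so it vanishes by Proposition \ref{prop:rigid}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
We may normalize both kernels. The tilt that normalizes $\theta$ is defined over $\mathbb Q(\theta)$, so it keeps $I$ generic. Write $\theta'=G\widetilde\theta$ over $K_0(\theta')$, where $\widetilde\theta$ satisfies A1 and has order $j\le d$.

The vectors $(\theta I)_1$, $(\theta I)_{d+2}$ and $(\theta I)_{2d+3}$ depend on disjoint sets of variables. By A2 their determinant is a nonzero polynomial, so they span $\mathbb R^3$. They are proportional to outputs of $\widetilde\theta$, so $\widetilde\theta$ satisfies A2 as well.

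The sequence $GI'$ yields a nonzero null vector of $N_{\widetilde\theta}$ on every window. Hence $I$ is a zero of $n-j+1$ shifts of the form $R_{\widetilde\theta}((\theta I)_1,\ldots,(\theta I)_j)$, which has degree $j$. If this form were nonzero, Lemma \ref{lem:dim} would give $(n-j+1)/j\le3d+1$, and so $n\le3d^2+2d-1$. It is therefore zero. By Proposition \ref{prop:rigid}(a), after absorbing a constant into $G$, we have $\theta'(z)=G(z)\theta(\lambda z)$ with $\lambda$ real.

Put $J_t=\lambda^{-t}(GI')_t$. Then $(\theta J)_t=\lambda^{-t}(\theta'I')_t$ is proportional to $(\theta I)_t$. By Proposition \ref{prop:rigid}(c), $J$ is a multiple of $I$ on each window. The windows overlap, so $J=cI$ throughout. Positivity of $(P'I')_t=c\lambda^t(PI)_t$ gives $c,\lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Since $d=d_0$, the polynomial $G$ in either theorem would have to be constant. Suppose that A1 fails, with common zero $z_0$. Then $z_0\ne0$, because $p_0>0$. For small $\eps\neq0$, the sequence $I_t+\eps\operatorname{Re}z_0^{-t}$ is positive, differs from $I$, and has the same means and the same prevalence $PI$. In Design V the stated conclusion, with $\theta'=\theta$, would force $\lambda=1$ and make this sequence a multiple of $I$, which the equal prevalence rules out.

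If A2 fails in Design M, then $A=vP$, and $(P',vP',F)$ explains the data for any other admissible $P'$.

If A2 fails in Design V, or if only $\mu_1$ is observed, then equality of the means imposes at most one homogeneous linear equation per period on the incidence. There are at least $n+2$ relevant entries. So there is a solution $(h_tI_t)$ with $h$ nonconstant, and $I_t(1+\eps h_t)$ gives the same means for all small $\eps$. If each of these had the form $c\lambda^tI_t$, then
\[
(1+\eps h_{t-1})(1+\eps h_{t+1})=(1+\eps h_t)^2
\]
for all small $\eps$. This forces $h_{t-1}=h_t=h_{t+1}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(i) Let $r=3d+1$. By Proposition \ref{prop:rigid}(b), the values of $\gamma_1$ span $\mathbb R^r$. Distant windows involve disjoint variables, so the sequence $\gamma_1,\gamma_2,\ldots$ has rank $r$ over the rational functions. If $\gamma_{k+1}$ were in the span of $\gamma_1,\ldots,\gamma_k$ for some $k<r$, shifting this relation would put every later $\gamma_t$ in the same span. Hence $\gamma_1,\ldots,\gamma_r$ are independent, also when evaluated at a generic $I$.

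A record of length $n_0$ contains $r$ windows. Let $(\dot\theta,\dot I)$ be a null vector of the differential. Differentiating the identity $R_{\theta'}(\mathcal M(\theta',I')_{[t]})=0$ gives $\gamma_t^\top\dot\theta=0$ for $t\le r$, so $\dot\theta=0$. Proposition \ref{prop:rigid}(c) then gives $\dot I=0$, where in Design V we use $\dot I_1=0$.

The domain has dimension $n+n_0$, which exceeds $2n$ if $n<n_0$. The map $\mathcal M$ is rational, so its rank is locally constant outside a null set. The constant rank theorem gives the second claim.

(ii) The ratio $\|(\theta',I')-(\theta,I)\|/\|\mathcal M(\theta',I')-\mathcal M(\theta,I)\|$ is bounded near $(\theta,I)$ by (i). It is bounded on the rest of $\mathcal K$ by compactness and Theorem \ref{thm:M} or \ref{thm:V}. For a minimizer, its denominator is at most $2\|\mathbf Y-\mathcal M(\theta,I)\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lead}]
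For $t\le n+\ell$, the values $(FI)_t$ and $(F'I')_t=(F(GI'))_t$ involve only entries up to $n$, and they agree by Theorem \ref{thm:M}. Changing $I_{n+1-\ell}$ changes $\mu_{2,n+1}$ and no earlier $\mu_{2t}$.
\end{proof}

\section{Proof of Theorem \ref{thm:asy}}

We argue conditionally on $\mathcal G$, for an incidence path on which Lemma \ref{lem:exc} holds for the finitely many spaces used below. The unconditional statements follow by dominated convergence.

Every polynomial in the means of a block of periods equals a polynomial in $I$ divided by a product of terms $(PI)_t$. These terms are bounded above and below, so Lemma \ref{lem:exc} applies to such functions. A tilt does not affect whether they vanish identically.

\medskip\noindent\emph{Step 1: consistency.}
Put $W_t=U_t-\phi V_t$. Since $R_\theta$ is affine in each load part, B2 and B3 give
\begin{equation}\label{eq:unb}
E\,W_t(\theta)=R_\theta(\bmu_{[t]})^2 .
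\end{equation}
Indeed, in Design M we have $EV_t=\sum_ic_{\theta,i}(\mu_{1[t]})^2\mu_{2,t+i}$, and the variance of the deaths contributes exactly $\phi EV_t$ to $EU_t$.

Let $v_n=E\bar V$ and $q_n=E\bar W/v_n$. By Proposition \ref{prop:rigid}(c), Lemma \ref{lem:exc} and compactness, $v_n$ is bounded away from $0$ and $\infty$ on $\Theta$ for large $n$.

On each $\Theta_j$, $U_t$ and $V_t$ are polynomials in $\theta$. Their coefficients form a $d$-dependent sequence with bounded moments of order $2+\eta/2$. Split the indices into residue classes, and apply the strong law for independent variables with bounded moments of some order above one. It follows that the averages of these coefficients, and of their products at lags up to $d$, differ from their expectations by $o(1)$ almost surely. Consequently $Q_n-\phi-q_n\to0$ uniformly, together with its first two derivatives.

We have $q_n(\theta_0)=0$. By Proposition \ref{prop:rigid}(a), Lemma \ref{lem:exc} and compactness, $q_n$ is eventually bounded away from zero outside any neighbourhood of $\theta_0$. Hence $\widehat\theta\to\theta_0$. The sets $\Theta_j$ are disjoint and compact, so the order is eventually correct.

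\medskip\noindent\emph{Step 2: expansion.}
The Hessian of $q_n$ at $\theta_0$ is $H_n=2(Nv_n)^{-1}\sum_t\gamma_t\gamma_t^\top$. Its eigenvalues are eventually bounded away from zero, by Proposition \ref{prop:rigid}(b) and Lemma \ref{lem:exc}. The third derivatives of $q_n$ are bounded.

By (\ref{eq:unb}), $W_t(\theta_0)$ and $\nabla W_t(\theta_0)$ have mean zero for every $t$. Their averages are therefore $O_p(n^{-1/2})$. Put $\xi_t=\nabla W_t/v_n-W_t\nabla v_n/v_n^2$, evaluated at $\theta_0$. Then $\nabla Q_n(\theta_0)=\bar\xi+o_p(n^{-1/2})$. A Taylor expansion of $\nabla Q_n(\widehat\theta)=0$ gives
\begin{equation}\label{eq:lin}
\sqrt N(\widehat\theta-\theta_0)=-H_n^{-1}\sqrt N\,\bar\xi+o_p(1).
\end{equation}
Also $\widehat\phi-\phi=\bar W(\widehat\theta)/\bar V(\widehat\theta)=O_p(n^{-1/2})$. This proves (i).

\medskip\noindent\emph{Step 3: the variance does not degenerate.}
Let $\Omega_n=\mathrm{Var}(\sqrt N\bar\xi)$. Let $\mathrm dR_t$ be the gradient of $R_{\theta_0}(\bmu_{[t]})$ with respect to the whole sequence of means. It is supported on a window of $L$ periods, where $L=d_0+1$ in Design M and $L=d_0$ in Design V. It annihilates the Jacobian of the map $I\mapsto\bmu$.

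By Proposition \ref{prop:rigid}(c), this Jacobian has rank $2L-1$ on a window, so its annihilators there form a line. No nonzero annihilator is supported on $L-1$ consecutive periods, since it and its shift would be independent.

Furthermore, $\mathrm dR_t\not\equiv0$. In Design M this is part of Proposition \ref{prop:rigid}(c). In Design V, the corank is one, and Jacobi's formula makes the gradient in $y_s$ a nonzero multiple of the block $\nu_s$ of a left null vector of $N_{\theta_0}$. Since $\nu_s\cdot y_s=0$, a nonzero block cannot have both of its last two coordinates equal to zero.

For a constant vector $a\ne0$, consider the locally finite sum
\[
\omega=\sum_{t\in\mathbb Z}(a^\top\gamma_t)\,\mathrm dR_t ,
\]
with block $\omega_s=(\omega_{1s},\omega_{2s})$ in period $s$. We claim that the load part of $\omega_s$ is not identically zero. Suppose otherwise. In Design V this means $\omega\equiv0$. In Design M, $\omega$ annihilates the Jacobian, so $\sum_if_i\,\omega_{2,s+i}\equiv0$. Distinct shifts of a nonconstant rational function of finitely many $I_t$ are linearly independent over $\mathbb R$. So $\omega_{2s}$ is a constant, which is zero because $F(1)=1$, and again $\omega\equiv0$.

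Each partial sum $\sum_{t\le k}(a^\top\gamma_t)\,\mathrm dR_t$ is then an annihilator supported on the periods $k+1,\ldots,k+L-1$, so it vanishes. Taking differences gives $a^\top\gamma_t\equiv0$, contrary to Proposition \ref{prop:rigid}(b). This proves the claim.

The computation behind (\ref{eq:unb}) shows that $E\{W_t(\theta)|Z_s^{(1)}\}$ is a product of two copies of $R_\theta(\bmu_{[t]})$, in one of which the load part of $\bmu_s$ is replaced by $Z_s^{(1)}$. The other copy vanishes at $\theta_0$. Hence, for $d<s\le N$,
\[
E\Big(\sum_{t=1}^Na^\top\xi_t\,\Big|\,Z_s^{(1)}\Big)=v_n^{-1}\,\omega_s^{\rm load}\cdot\big(Z_s^{(1)}-EZ_s^{(1)}\big).
\]
These projections are orthogonal for different $s$, so
\[
a^\top\Omega_na\ge \frac{c}{Nv_n^2}\sum_{d<s\le N}\|\omega_s^{\rm load}\|^2 .
\]
The map $a\mapsto\omega_s^{\rm load}$ is linear and injective. By Lemma \ref{lem:exc}, the eigenvalues of $\Omega_n$ are eventually bounded away from zero. They are bounded above by the moment conditions.

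\medskip\noindent\emph{Step 4: the limit law.}
Every subsequence has a further subsequence along which $H_n$ and $\Omega_n$ converge to positive definite limits. For a centred triangular array that is $d$-dependent with $d$ fixed, has bounded moments of some order above two, and whose row sums divided by $\sqrt N$ have a positive limiting variance, the normalized sums are asymptotically normal \citep{berk1973}. By the Cram\'er--Wold device this applies to $\sqrt N\bar\xi$.

Each $\xi_t$ has mean zero, so the strong laws of Step 1 give $\widehat\Omega-\Omega_n\to0$. They also give $\nabla^2Q_n(\widehat\theta)-H_n\to0$. With (\ref{eq:lin}), the studentized estimator converges to $N(\mathbf 0,\mathrm{Id})$ along the further subsequence, and hence along the whole sequence. \qed

\end{document}
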